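\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\sR}{\mathcal{R}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\dom}{\mathscr{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title[Horizon-independent bounds for the sampled Kalman filter]{Horizon-independent bounds for the sampled Kalman filter on weakly observable systems with unbounded observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

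\begin{abstract}
We compare the Kalman--Bucy estimate at time $T$ with the estimate based on output samples of period $h$. The observation operator is admissible, and the initial state and the input operator take values in the domain of the generator $A$. In Aalto's bound for the variance of the discrepancy, the error of the sampled filter is multiplied by $Th$. Under a weak observability inequality we replace this factor by $h^2$, with a constant independent of $T$ and with the error measured in the graph norm. The bound holds at every sampling time if the initial state is known, and on average over time if it is random. For detectable systems the variance is $O(h^2)$ uniformly in $T$, also for random initial states.

We then treat conservative systems with separated frequencies, an exactly observable scalar output, a known initial state, and input noise in $\dom(|A|^\beta)$. If $\beta>3/2$, $\alpha\le2$ and $\alpha<\beta-1/2$, the variance is $O(h^\alpha)$ uniformly in $T$ along a set of periods of density one at zero. The vibrating string shows that exceptional periods occur and that the numbers $3/2$ and $\beta-1/2$ are optimal. For $\beta=3/2$ the discrepancy can diverge as $T\to\infty$ for every $h\le1$, although the Kalman--Bucy error stays bounded.
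\end{abstract}

\maketitle

\section{Introduction}

A Kalman filter running on a computer sees the output of a continuous-time system only at the sampling instants, and it is usually left running for a long time. One would like to know how much accuracy is lost by sampling, and whether the loss accumulates. The first question was studied by Aalto in \cite{A1} for bounded and in \cite{A2} for unbounded observation operators. In the presence of input noise, those bounds grow with the length of the time interval. The last section of \cite{A2} raises the problem of finding bounds that do not, and suggests exponential stability as a possible hypothesis. We prove such bounds for classes of systems that need not be stable.

The systems are those of \cite{A2}, namely
\begin{equation}\label{eq:system}
\begin{cases}
dz(t)=Az(t)\,dt+B\,du(t),\\
dy(t)=Cz(t)\,dt+dw(t),\\
z(0)=x,\quad y(0)=0.
\end{cases}
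\end{equation}
Here $A$ generates a $C_0$-semigroup $e^{At}$ on a separable real Hilbert space $\sX$. The Brownian motions $u$ and $w$ take values in finite-dimensional spaces $\sU$ and $\sY$ and have incremental covariances $Q\ge0$ and $R>0$. The initial state is Gaussian with covariance $P_0$, and $x$, $u$, $w$ are independent. For a sampling period $h$ and a horizon $T=nh$, put
\[
\hat z_{T,n}=\E\big(z(T)\mid y(h),y(2h),\dots,y(nh)\big),\qquad
\hat z(T)=\E\big(z(T)\mid y(s),\ s\le T\big).
\]
The quantity to be bounded is
\[
D(T,h)=\E\|\hat z_{T,n}-\hat z(T)\|_{\sX}^2 .
\]
The main result of \cite{A2} (Theorem 4.1 there) concerns an admissible $C$, with admissibility constant $H_T$, and $B\in\mathcal L(\sU,\dom(A))$. It reads
\begin{equation}\label{eq:aalto}
D(T,h)\le M\,(Th+TH_T^2h^2)\,\E\|\hat z_{T,n}-z(T)\|_{\sX}^2+\mathrm{err}_x ,
\end{equation}
where the contribution $\mathrm{err}_x$ of the initial state is bounded under further assumptions on $A$.

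We keep these hypotheses on $B$ and $C$, and assume $x\in\dom(A)$ almost surely. Our main result, Theorem~\ref{thm:main}, states that if $(A,C)$ satisfies a weak observability inequality, then
\begin{equation}\label{eq:intro}
D(T,h)\le Mh^2\,\E\|\hat z_{T,n}-z(T)\|_{\dom(A)}^2 ,
\end{equation}
with $M$ independent of $T$ and of $h\le1$. This holds at every sampling time when $P_0=0$, and after averaging both sides over time for general $P_0$. The norm on the right is stronger than in \eqref{eq:aalto}, and the right side need not stay bounded as $T\to\infty$.

For two classes we obtain bounds in terms of $h$ alone. For detectable systems, $\sup_TD(T,h)=O(h^2)$ for general $P_0$ (Theorem~\ref{thm:det}). For exactly observable conservative systems with separated frequencies, scalar output and $P_0=0$, the answer depends on the smoothness of $B$ and on the arithmetic of $h$ (Theorem~\ref{thm:cons}). For this class we find the exact smoothness threshold for uniform convergence along a set of periods of density one.

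For finite-dimensional systems on a fixed interval, the order $h^2$ is classical, even in nonlinear filtering; see \cite{Picard} by Picard. The dual problem of sampled linear quadratic control has a long history in finite dimensions. The sensitivity of the algebraic Riccati equation to $h$ was computed by Melzer and Kuo in \cite{MK}. Convergence on finite and infinite horizons is proved by Bourdin and Tr\'elat in \cite{BT}, whose Remark~5 lists earlier results, including a second-order one. In infinite dimensions, Rosen and Wang proved convergence of the Riccati operators in \cite{RW}. On the infinite horizon they assume that the sampled systems are uniformly stabilizable and detectable. With finitely many channels, sampled-data stabilization leaves room for only finitely many undamped modes; see \cite{RT} by Rebarber and Townley and \cite{Log} by Logemann. We know of no earlier bound for $D(T,h)$ that is uniform in $T$ when infinitely many undamped modes are driven by the noise.

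In Section~\ref{sec:back} we express the error covariances through least squares problems, which take the place of the martingale construction in \cite{A1,A2}. Section~\ref{sec:rel} contains relative error bounds, first on a fixed interval and then for detectable systems. The main result is proved in Section~\ref{sec:main}. Its proof uses no stability of the sampled filter. It rests on a determinant identity that exchanges the long horizon $T$ with a short one. Conservative systems are treated in Section~\ref{sec:cons}.

\subsection*{Notation and standing assumptions}
Throughout, $B\in\mathcal L(\sU,\dom(A))$ and $x\in\dom(A)$ almost surely. The operator $C\in\mathcal L(\dom(A),\sY)$ is admissible, that is, $\xi\mapsto Ce^{A(\cdot)}\xi$ extends to a bounded operator $\Psi_T:\sX\to L^2(0,T;\sY)$. Its norm is $H_T$. Subtracting the mean and replacing $B$, $C$ by $BQ^{1/2}$, $R^{-1/2}C$, we may assume $\E x=0$, $Q=I$ and $R=I$.

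We always take $0<h\le1$, and horizons for the sampled filter are multiples of $h$. The covariances of $z(T)-\hat z(T)$ and $z(T)-\hat z_{T,n}$ are $P(T)$ and $P_h(T)$. The orthogonal projection in $L^2(0,T;\sY)$ onto functions that are constant between sampling instants is $\Pi$, and $\Pi^\perp=I-\Pi$. The letter $c$ denotes positive constants that may depend on the system and on fixed exponents, but not on $T$, $h$ or any running index.

\section{Background}\label{sec:back}

The variable $x$ is Gaussian in $\dom(A)$ by \cite[Proposition~2.1]{A2}, so $S=P_0^{1/2}$ is Hilbert--Schmidt from $\sX$ to $\dom(A)$. For $f\in L^2(0,T;\sU)$ let
\[
\Phi_tf=\int_0^te^{A(t-s)}Bf(s)\,ds,\qquad (\Gamma_Tf)(t)=C\Phi_tf,\quad 0\le t\le T.
\]
For $\phi=(a,f)\in\sX\times L^2(0,T;\sU)$ let
\[
F\phi=e^{AT}Sa+\Phi_Tf,\qquad G\phi=\Psi_TSa+\Gamma_Tf .
\]
These are the final state and the output of the deterministic system with initial state $Sa$ and input $f$. Both $F$ and $G$ are Hilbert--Schmidt. Put
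\[
\Lambda=I+G^*G,\qquad \Lambda_h=I+G^*\Pi G .
\]
The next lemma is the standard least squares description of Gaussian conditioning.

\begin{lma}\label{lma:cov}
We have $P_h(T)=F\Lambda_h^{-1}F^*$, and for $e\in\sX$,
\begin{equation}\label{eq:var}
\ip{P_h(T)e,e}=\min_{v=\Pi v}\big(\|F^*e-G^*v\|^2+\|v\|^2\big)
=\sup_{\phi\ne0}\frac{|\ip{F\phi,e}|^2}{\|\phi\|^2+\|\Pi G\phi\|^2}.
\end{equation}
The same formulas with $\Pi=I$ give $P(T)$. Moreover, $P(T)\le P_h(T)$ and $D(T,h)=\tr(P_h(T)-P(T))$.
\end{lma}

\begin{proof}
Write $x=\sum_iN_iS\epsilon_i$, where $\{\epsilon_i\}$ is an orthonormal basis and the $N_i$ are standard Gaussian variables, independent of each other and of $u,w$. The map
\[
\mathsf N(a,f)=\sum_iN_i\ip{a,\epsilon_i}+\int_0^T\ip{f,du}
\]
is an isometry into $L^2(\Omega)$. By the stochastic Fubini theorem,
\[
\ip{z(T),e}=\mathsf N(F^*e),\qquad \int_0^T\ip{v,dy}=\mathsf N(G^*v)+\int_0^T\ip{v,dw}.
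\]
The samples span the variables $\int\ip{v,dy}$ with $v=\Pi v$, and the whole record spans those with arbitrary $v\in L^2$. Gaussian conditional expectations are orthogonal projections, which gives the first equality in \eqref{eq:var}.

The minimum equals $\ip{\Lambda_h^{-1}F^*e,F^*e}$, because
\[
I-G^*\Pi(I+\Pi GG^*\Pi)^{-1}\Pi G=\Lambda_h^{-1}.
\]
The supremum has the same value by the Cauchy--Schwarz inequality. Finally, $z(T)-\hat z(T)$ is independent of $\hat z(T)-\hat z_{T,n}$, so the latter has covariance $P_h(T)-P(T)$.
\end{proof}

We record three consequences. First, the inequality $(I+X)^{-1}\ge I-X$, valid when $I+X$ is positive and invertible, gives
\begin{equation}\label{eq:sandwich}
\Lambda^{-1}G^*\Pi^\perp G\Lambda^{-1}\le\Lambda_h^{-1}-\Lambda^{-1}\le\Lambda_h^{-1}G^*\Pi^\perp G\Lambda_h^{-1}.
\end{equation}
Second,
\begin{equation}\label{eq:mono}
\text{if $P_0=0$, then $P(T)$ and $P_h(T)$ are nondecreasing in $T$,}
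\end{equation}
since in the supremum in \eqref{eq:var} one may use inputs that vanish on an initial segment.

Third, fix a multiple $\tau$ of $h$. Let $\sR_h(P)$ and $\sR(P)$ be the two error covariances at time $\tau$ when the initial covariance is $P$. Then
\begin{equation}\label{eq:ric}
\ip{\sR_h(P)e,e}=\min_{v=\Pi v}\Big(\|P^{1/2}(e^{A^*\tau}e-\Psi_\tau^*v)\|^2+\|\Phi_\tau^*e-\Gamma_\tau^*v\|^2+\|v\|^2\Big),
\end{equation}
and likewise for $\sR$ with $\Pi=I$. Given the data up to time $T$, the state $z(T)$ is Gaussian and independent of the later noise increments. Hence
\[
P_h(T+\tau)=\sR_h(P_h(T)),\qquad P(T+\tau)=\sR(P(T)).
\]

The sampling period will enter through the Poincar\'e--Wirtinger inequality, applied on each sampling interval:
\begin{equation}\label{eq:PW}
\|\Pi^\perp g\|\le\frac h\pi\|g'\|,\qquad g\in H^1(0,T;\sY).
\end{equation}
By admissibility, for $\xi\in\dom(A)$ and $f\in L^2(0,T;\sU)$ we have
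\begin{equation}\label{eq:der}
(\Psi_T\xi)'=\Psi_TA\xi,\qquad(\Gamma_Tf)'=CBf+(\Psi_TAB)*f .
\end{equation}
The first formula is clear for $\xi\in\dom(A^2)$ and extends by density. The second follows by applying the first to the convolution kernel $Ce^{At}B$ of $\Gamma_T$.

\section{Relative error bounds}\label{sec:rel}

\subsection{Fixed horizon}
We start with a bound that needs only the standing assumptions. It will later be used on short intervals.

\begin{prop}\label{prop:fixed}
Let $\kappa_T^2=H_T^2\|AS\|^2+\big(\|CB\|+\sqrt T\,H_T\|AB\|\big)^2$. Then
\[
\|\Pi^\perp G\|\le\frac{\kappa_Th}{\pi},\qquad P_h(T)\le\Big(1+\frac{\kappa_T^2h^2}{\pi^2}\Big)P(T).
\]
\end{prop}

\begin{proof}
Minkowski's integral inequality gives $\|(\Psi_TAB)*f\|\le H_T\|AB\|\,\|f\|_{L^1}$. Thus $\|(G\phi)'\|\le\kappa_T\|\phi\|$ by \eqref{eq:der}, and \eqref{eq:PW} gives the first claim. Since $\Lambda_h\ge I$,
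\[
\Lambda=\Lambda_h+G^*\Pi^\perp G\le(1+\kappa_T^2h^2/\pi^2)\Lambda_h.
\]
Take inverses and use Lemma~\ref{lma:cov}.
\end{proof}

\begin{rmk}
The power $h^2$ cannot be raised. We have $\ip{\hat z(T),e}=\int\ip{v_e,dy}$ with $v_e=G\Lambda^{-1}F^*e\in H^1$. By \eqref{eq:sandwich}, $D(T,h)\ge\|\Pi^\perp v_e\|^2$ for unit vectors $e$. As $h=T/n\to0$, the quotient $h^{-2}\|\Pi^\perp v_e\|^2$ tends to $\|v_e'\|^2/12$. So $\liminf h^{-2}D(T,h)>0$ unless $\hat z(T)$ is a function of $y(T)$ alone.
\end{rmk}

\subsection{Detectable systems}
We call $(A,C)$ \emph{detectable} if $\sX=\sX_u\oplus\sX_s$, where the summands are closed and invariant under the semigroup, the semigroup is exponentially stable on $\sX_s$, the space $\sX_u$ is finite-dimensional, and the restriction $(A_u,C_u)$ to $\sX_u$ is observable. For bounded $C$ this is the usual exponential detectability, see \cite[Section~5.2]{CZ}.

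We show that the outputs of such a system satisfy a Bernstein-type inequality whose constant does not depend on $T$. Combining an inequality of this kind with \eqref{eq:PW} is the method used by Gr\"ochenig in \cite{Gro} for band-limited functions.

\begin{thm}\label{thm:det}
Let $(A,C)$ be detectable. Then $\sup_T\tr P(T)<\infty$, and there is $\kappa>0$ such that for all $h<\pi/\kappa$ and all $T$,
\[
P(T)\le P_h(T)\le\Big(1-\frac{\kappa^2h^2}{\pi^2}\Big)^{-1}P(T).
\]
In particular, $\sup_nD(nh,h)\le ch^2$ for $h\le\pi/(2\kappa)$.
\end{thm}

\begin{proof}
Let $\phi=(a,f)$, $q(t)=e^{At}Sa+\Phi_tf$ and $g=G\phi=Cq$. The projections onto $\sX_u$ and $\sX_s$ commute with the semigroup, so they are bounded on $\dom(A)$. Split $q$, $g$ and $B$ accordingly.

For $\xi\in\sX_s$, the $L^2(m,m+1)$-norm of the output generated by $\xi$ is at most $H_1\|e^{Am}\xi\|$, which decays exponentially. This output therefore has norm at most $c\|\xi\|$ in both $L^1(0,\infty)$ and $L^2(0,\infty)$. Young's inequality and \eqref{eq:der} give
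\[
\|g_s\|+\|g_s'\|\le c\|\phi\|.
\]

Choose $L$ so that $A_u-LC_u$ is a stable matrix. From
\[
q_u'=(A_u-LC_u)q_u+L(g-g_s)+B_uf
\]
we obtain $\|q_u\|_{L^2}+\|q_u(T)\|\le c(\|\phi\|+\|g\|)$. Since $g_u'=C_u(A_uq_u+B_uf)$, there is $\kappa$, independent of $T$, with
\[
\|g'\|^2\le\kappa^2(\|\phi\|^2+\|g\|^2)=\kappa^2\ip{\Lambda\phi,\phi}.
\]
By \eqref{eq:PW}, $\Lambda_h\ge(1-\kappa^2h^2/\pi^2)\Lambda$, and the covariance bound follows.

The stable component of $z(T)$ has bounded second moment. By the bound for $\|q_u(T)\|$ and the supremum formula in \eqref{eq:var}, the continuous-time error covariance of the finite-dimensional component is bounded too. Hence $\tr P(T)\le c$.
\end{proof}

\section{Weakly observable systems}\label{sec:main}

We call $(A,C)$ \emph{weakly observable} if there are $t_0>0$, $\theta\in(0,1)$ and $c_0$ such that
\begin{equation}\label{eq:weak}
\|e^{At_0}\xi\|\le\theta\|\xi\|+c_0\|\Psi_{t_0}\xi\|,\qquad\xi\in\sX .
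\end{equation}
This is the inequality used by Tr\'elat, Wang and Xu in \cite{TWX} to characterize stabilizability. It holds for exponentially stable systems and for exactly observable ones. The latter may have infinitely many undamped or growing modes.

Iterating \eqref{eq:weak}, we find $\tau_0>0$ such that $\|e^{A\tau}\xi\|^2\le\frac14\|\xi\|^2+c\|\Psi_\tau\xi\|^2$ for all $\tau\ge\tau_0$. From now on, $\tau$ is the least multiple of $h$ with $\tau\ge\tau_0$. Since $\tau\le\tau_0+1$, the norms of $e^{A\tau}$, $\Psi_\tau$, $\Phi_\tau$ and $\Gamma_\tau$ are bounded uniformly in $h$. The map $(\frac12\xi,\sqrt c\,\Psi_\tau\xi)\mapsto e^{A\tau}\xi$ extends to a contraction on $\sX\times L^2(0,\tau;\sY)$, so
\begin{equation}\label{eq:factor}
e^{A\tau}=\Theta+O\Psi_\tau,\qquad\|\Theta\|\le\tfrac12,\quad\|O\|\le c .
\end{equation}

For a trace class operator $P\ge0$ and a bounded operator $W\ge0$, let
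\[
\sI(P,W)=\log\det(I+P^{1/2}WP^{1/2})=\log\det(I+W^{1/2}PW^{1/2}).
\]
By elementary properties of Fredholm determinants \cite{Simon}, $\sI$ is nondecreasing in each argument, and for $s\ge1$ and $V\ge0$,
\begin{equation}\label{eq:I}
\begin{gathered}
\sI(sP,W)=\sI(P,sW)\le s\,\sI(P,W),\\
\sI(P,W+V)\le\sI(P,W)+\tr(PV).
\end{gathered}
\end{equation}
Define $W_h(t)=\Psi_t^*\Pi(I+\Pi\Gamma_t\Gamma_t^*\Pi)^{-1}\Pi\Psi_t$, so that
\begin{equation}\label{eq:W}
\ip{W_h(t)\xi,\xi}=\min_f\big(\|f\|^2+\|\Pi(\Psi_t\xi+\Gamma_tf)\|^2\big).
\end{equation}
Define $W(t)$ in the same way with $\Pi=I$. Clearly $W_h(t)\le W(t)$. A superscript $0$ marks quantities computed with $P_0=0$.

\begin{lma}\label{lma:swap}
For all nonnegative multiples $T$ and $t$ of $h$,
\begin{align*}
\sI\big(P_h(T),W_h(t)\big)={}&\sI\big(P^0_h(t),W_h(T)\big)\\
&+\sI\big(P_0,W_h(T+t)\big)-\sI\big(P_0,W_h(T)\big).
\end{align*}
The same identity holds without the subscripts $h$.
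\end{lma}

\begin{proof}
We display the horizon in $F$ and $\Lambda_h$, and put $d(T)=\log\det\Lambda_h(T)$. Split the data for the horizon $T+t$ as $\phi=(\phi_1,f_2)$, where $f_2$ is the input on the last interval of length $t$. By time invariance,
\[
\ip{\Lambda_h(T+t)\phi,\phi}=\ip{\Lambda_h(T)\phi_1,\phi_1}+\|f_2\|^2+\|\Pi(\Psi_tF_T\phi_1+\Gamma_tf_2)\|^2 .
\]
The diagonal block belonging to $f_2$ is $I+\Gamma_t^*\Pi\Gamma_t$. Its Schur complement is found by minimizing over $f_2$, and equals $\Lambda_h(T)+F_T^*W_h(t)F_T$. Taking determinants and using Lemma~\ref{lma:cov}, we get
\begin{equation}\label{eq:chain}
d(T+t)=d(T)+d^0(t)+\sI\big(P_h(T),W_h(t)\big).
\end{equation}
The case $T=0$ says that $d(t)=d^0(t)+\sI(P_0,W_h(t))$. Substitute this for $d(T+t)$ and $d(T)$ in \eqref{eq:chain}. It remains to note that
\[
d^0(T+t)-d^0(T)-d^0(t)=\sI\big(P_h^0(t),W_h(T)\big),
\]
which is \eqref{eq:chain} for $P_0=0$ with $T$ and $t$ exchanged.
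\end{proof}

The number $d(T)$ is twice the mutual information between the signal and the data, and \eqref{eq:chain} is its chain rule. The link between this information and filtering errors goes back to Duncan \cite{Dun}. Exchanging two time layers of a time-invariant model is a device from the scattering approach of Ljung, Kailath and Friedlander \cite{LKF}. Its use here is that the long horizon moves into $W_h(T)$, for which the trivial inequality $W_h(T)\le W(T)$ points in the direction we need.

To state the main result, put $V=\Psi_\tau^*\Pi^\perp\Psi_\tau$ and
\[
\sE(T,h)=\E\|\hat z_{T,n}-z(T)\|^2_{\dom(A)},\qquad
\rho(T,h)=\tr\big((h^2I+V)P_h(T)\big).
\]
By \eqref{eq:PW} and \eqref{eq:der}, $\ip{V\xi,\xi}\le ch^2\|A\xi\|^2$ for $\xi\in\dom(A)$. Therefore
\begin{equation}\label{eq:rhoE}
\rho(T,h)\le ch^2\sE(T,h).
\end{equation}

\begin{thm}\label{thm:main}
Let $(A,C)$ be weakly observable. There are constants $M_0$ and $M$, depending only on $A$, $B$, $C$ and $P_0$, such that the following hold for all $h\in(0,1]$.
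\begin{itemize}
\item[(a)] If $P_0=0$, then for every $T=nh$,
\[
D(T,h)\le M_0\,\rho(T,h)\le Mh^2\,\sE(T,h).
\]
\item[(b)] For general $P_0$ and every $N$,
\[
\sum_{m=0}^ND(m\tau,h)\le M_0\sum_{m=0}^N\rho(m\tau,h)\le Mh^2\sum_{m=0}^N\sE(m\tau,h).
\]
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{eq:rhoE}, only the first inequality in each part needs proof. Let $T_m=T_0+m\tau$. In case (a), $T_0$ is any multiple of $h$ in $[0,\tau)$, and in case (b), $T_0=0$. Write $\Psi,\Gamma,W,W_h$ for the operators with horizon $\tau$, and put
\begin{gather*}
\Delta_m=P_h(T_m)-P(T_m),\qquad D_m=\tr\Delta_m,\qquad\rho_m=\rho(T_m,h),\\
J_m=\sI(P_h(T_m),W)-\sI(P(T_m),W)\ge0 .
\end{gather*}
Proposition~\ref{prop:fixed} gives
\begin{equation}\label{eq:local}
\|\Pi^\perp\Gamma\|\le ch,\qquad P_h^0(\tau)\le(1+ch^2)P^0(\tau),\qquad D_0\le c\rho_0 .
\end{equation}

\emph{Step 1: a bound for $J_m$.} In case (a), Lemma~\ref{lma:swap}, \eqref{eq:local} and \eqref{eq:I} yield
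\begin{equation}\label{eq:key}
\begin{aligned}
\sI(P_h(T_m),W_h)&=\sI(P_h^0(\tau),W_h(T_m))\\
&\le(1+ch^2)\,\sI(P^0(\tau),W(T_m))\\
&=(1+ch^2)\,\sI(P(T_m),W).
\end{aligned}
\end{equation}
In case (b), the additional terms in Lemma~\ref{lma:swap} telescope:
\[
\sum_{m=0}^N\sI(P_h(T_m),W_h)=\sum_{m=0}^N\sI(P_h^0(\tau),W_h(T_m))+\sI(P_0,W_h(T_{N+1})).
\]
The same holds without the subscripts $h$, and $W_h(T_{N+1})\le W(T_{N+1})$. So the inequality between the first and last members of \eqref{eq:key} remains true after summation over $0\le m\le N$.

Next, let $f$ attain the minimum in \eqref{eq:W} for $W_h$, and use it as a competitor for $W$. Since $\|f\|^2\le\ip{W_h\xi,\xi}$, we get
\[
\ip{W\xi,\xi}\le\ip{W_h\xi,\xi}+\|\Pi^\perp(\Psi\xi+\Gamma f)\|^2\le(1+ch^2)\ip{W_h\xi,\xi}+2\ip{V\xi,\xi}.
\]
By \eqref{eq:I},
\[
\sI(P_h(T_m),W)\le(1+ch^2)\,\sI(P_h(T_m),W_h)+2\rho_m.
\]
Also $h^2\sI(P(T_m),W)\le ch^2\tr P(T_m)\le c\rho_m$. Together with \eqref{eq:key} and its summed version, this proves
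\begin{equation}\label{eq:J}
J_m\le c\rho_m\ \text{ in case (a)},\qquad\sum_{m=0}^NJ_m\le c\sum_{m=0}^N\rho_m\ \text{ in case (b)}.
\end{equation}

\emph{Step 2: bounds for the covariances.} Take $v=\Pi O^*e$ in \eqref{eq:ric}. By \eqref{eq:factor}, $e^{A^*\tau}e-\Psi^*v=\Theta^*e+\Psi^*\Pi^\perp O^*e$, so
\[
\sR_h(P)\le2\Theta P\Theta^*+2O\Pi^\perp\Psi P\Psi^*\Pi^\perp O^*+cI .
\]
The same holds for $\sR$ without the middle term. Also $P(T_0)\le P_h(T_0)\le cI$, because $T_0\le\tau_0+1$. As $2\|\Theta\|^2\le\frac12$, induction gives, for a large enough constant $c_1$,
\begin{equation}\label{eq:Pbd}
P(T_m)\le c_1I,\qquad P_h(T_m)\le c_1I+Z_m,
\end{equation}
where $Z_0=0$ and $Z_{m+1}=2\Theta Z_m\Theta^*+2O\Pi^\perp\Psi P_h(T_m)\Psi^*\Pi^\perp O^*$. In particular,
\begin{equation}\label{eq:Z}
\tr Z_{m+1}\le\tfrac12\tr Z_m+c\rho_m .
\end{equation}

\emph{Step 3: the observed part of $\Delta_m$.} Multiplicativity of the determinant gives $J_m=\sI(\Delta_m,\widetilde W)$, where
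\[
\widetilde W=W^{1/2}\big(I+W^{1/2}P(T_m)W^{1/2}\big)^{-1}W^{1/2}.
\]
We have $(1+\|\Gamma\|^2)^{-1}\Psi^*\Psi\le W\le\Psi^*\Psi$. By \eqref{eq:Pbd}, $\widetilde W\ge c_2\Psi^*\Psi$ for a constant $c_2>0$. Let $\delta_i$ be the eigenvalues of $\Psi\Delta_m\Psi^*$, with orthonormal eigenvectors $v_i$. Then
\[
J_m\ge\sum_i\log(1+c_2\delta_i).
\]
On the other hand, \eqref{eq:Pbd} gives $\delta_i\le c_3+\ip{\Psi Z_m\Psi^*v_i,v_i}$ with $c_3=c_1H_{\tau_0+1}^2$. Hence
\[
\delta_i\le\min(\delta_i,c_3)+\ip{\Psi Z_m\Psi^*v_i,v_i}\le c\log(1+c_2\delta_i)+\ip{\Psi Z_m\Psi^*v_i,v_i}.
\]
Summing over $i$, we obtain
\begin{equation}\label{eq:obs}
\tr(\Psi\Delta_m\Psi^*)\le c\,(J_m+\tr Z_m).
\end{equation}

\emph{Step 4: a recursion for $D_m$.} Put $P=P(T_m)$ and write
\[
\Delta_{m+1}=\big[\sR_h(P+\Delta_m)-\sR_h(P)\big]+\big[\sR_h(P)-\sR(P)\big].
\]
Let $v=Ke$ be the minimizer in \eqref{eq:ric} for $P$. It is linear in $e$. Comparison with $v=0$ and \eqref{eq:Pbd} show that $\|K\|\le c$. Using the same $v$ for $P+\Delta_m$, we see that the first bracket is at most $U\Delta_mU^*$, where
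\[
U=e^{A\tau}-K^*\Psi=\Theta+(O-K^*)\Psi.
\]
Its trace is therefore at most $\frac12D_m+c\tr(\Psi\Delta_m\Psi^*)$.

For the second bracket, let $F,G,\Lambda,\Lambda_h$ refer to the horizon $\tau$ and the initial covariance $P$. By \eqref{eq:Pbd}, $\|F\|\le c$ and $\|\Lambda\|\le c$. Thus
\[
\|F\|_{\rm HS}^2\le\|\Lambda\|\tr(F\Lambda^{-1}F^*)\le c\tr P(T_{m+1}).
\]
By \eqref{eq:sandwich} and $\|\Lambda_h^{-1}\|\le1$, the trace of the second bracket is at most
\begin{align*}
\|\Pi^\perp G\Lambda_h^{-1}F^*\|_{\rm HS}^2
&\le2\|\Pi^\perp\Psi P^{1/2}\|_{\rm HS}^2\|F\|^2+2\|\Pi^\perp\Gamma\|^2\|F\|_{\rm HS}^2\\
&\le c(\rho_m+\rho_{m+1}).
\end{align*}
With \eqref{eq:obs} we arrive at
\begin{equation}\label{eq:rec}
D_{m+1}\le\tfrac12D_m+c\,(J_m+\tr Z_m+\rho_m+\rho_{m+1}).
\end{equation}

\emph{Step 5: conclusion.} In case (a), $\rho_m$ is nondecreasing by \eqref{eq:mono}. So \eqref{eq:Z} gives $\tr Z_m\le c\rho_m$. Then \eqref{eq:J} and \eqref{eq:rec} give $D_{m+1}\le\frac12D_m+c\rho_{m+1}$. Since $D_0\le c\rho_0$, it follows that $D_m\le c\rho_m$. Every multiple of $h$ is of the form $T_m$, so (a) is proved.

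In case (b), sum \eqref{eq:Z} and \eqref{eq:rec} over $0\le m<N$, and absorb the terms with the factor $\frac12$ into the left sides. This gives $\sum_{m\le N}\tr Z_m\le c\sum_{m\le N}\rho_m$ and then, by \eqref{eq:J}, $\sum_{m\le N}D_m\le c\sum_{m\le N}\rho_m$.
\end{proof}

\begin{rmk}
Suppose in case (a) that the semigroup is bounded. Then $\sE(T,h)\le\E\|z(T)\|_{\dom(A)}^2\le cT$, and we get the \emph{a priori} bound $D(T,h)\le cTh^2$. In particular, the discrepancy tends to zero on all horizons $T=o(h^{-2})$. Linear growth in $T$ does occur for some periods, see Theorem~\ref{thm:cons}(iii).
\end{rmk}

\section{Conservative systems}\label{sec:cons}

We now turn Theorem~\ref{thm:main} into a bound in terms of $h$ alone for a class of systems that are not detectable. Spaces and operators are complexified where needed. In this section we assume the following.
\begin{itemize}
\item[(C1)] There is an orthonormal basis $\{e_k\}_{k\in\mathbb Z\setminus\{0\}}$ with $Ae_k=i\omega_ke_k$ and $\omega_k\in\mathbb R$. With $\omega_0=0$, we have $\omega_{k+1}-\omega_k\ge\gamma>0$ for all $k\in\mathbb Z$.
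\item[(C2)] $\sY=\mathbb R$ and $0<\inf_k|Ce_k|\le\sup_k|Ce_k|<\infty$.
\item[(C3)] $P_0=0$, and the numbers $b_k=\|B^*e_k\|$ satisfy $\sum_k|\omega_k|^{2\beta}b_k^2<\infty$ for some $\beta>1$.
\end{itemize}
Ingham's theorem \cite{Ing} states that $\int_0^t|\sum_k\xi_ke^{i\omega_ks}|^2ds$ is comparable to $\sum_k|\xi_k|^2$ for each $t>2\pi/\gamma$. So $C$ is admissible and exactly observable, and Theorem~\ref{thm:main} applies. Note also that $|\omega_k|\ge\gamma|k|$ and $b_k\le c|k|^{-\beta}$.

By \eqref{eq:mono}, the modal errors increase to limits
\[
p_k(h)=\lim_{n\to\infty}\ip{P_h(nh)e_k,e_k},\qquad p_k=\lim_{T\to\infty}\ip{P(T)e_k,e_k}
\]
in $[0,\infty]$. Both vanish if $b_k=0$. Put
\[
\zeta_k=e^{i\omega_kh},\qquad s_k=\frac{|1-\zeta_k|}{|\omega_k|h}\le1.
\]
Sampling attenuates the $k$th mode by the factor $s_k$, and it confuses the modes $j$ and $k$ when $\zeta_j$ is close to $\zeta_k$. We control the resulting small denominators by averaging a power $\nu<1$ over $h$, in the spirit of the fractional moment method of Aizenman and Molchanov \cite{AM}.

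\begin{lma}\label{lma:modes}
Let $\max(\frac12,\frac2{1+\beta})<\nu<1$. There are measurable functions $Y_k:(0,1]\to[0,\infty]$ with
\begin{equation}\label{eq:Ymom}
\frac1\varepsilon\int_0^\varepsilon Y_k(h)^\nu\,dh\le c,\qquad0<\varepsilon\le1,
\end{equation}
such that, whenever $b_k>0$,
\[
\frac{b_k}{c\,s_k}\le p_k(h)\le c\,b_k\big(1+|\omega_k|h\,Y_k(h)\big),\qquad p_k\le c\,b_k .
\]
If $s_k=0$, then $\ip{P_h(T)e_k,e_k}\ge b_k^2T/c$.
\end{lma}

\begin{proof}
\emph{Step 1: a family of estimators.} Integrating \eqref{eq:system} gives $y=CA^{-1}(z-Bu)+w$. Thus $y=\sum_{j\in\mathbb Z}y_j$, where
\[
y_0=w-CA^{-1}Bu,\qquad y_j=a_j\ip{z,e_j},\quad a_j=\frac{Ce_j}{i\omega_j}\quad(j\ne0).
\]
These processes start at zero and satisfy
\[
y_j(mh)=\zeta_j\,y_j((m-1)h)+\eta_j(m).
\]
The families $(\eta_j(m))_{j\in\mathbb Z}$ are centered, and independent and identically distributed in $m$. We have $\E|\eta_j(m)|^2=h\sigma_j^2$, where $\sigma_0^2=1+\|CA^{-1}B\|^2$ and
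\begin{equation}\label{eq:sigma}
\sigma_j=|a_j|b_j\le c|j|^{-1-\beta},\qquad|\omega_j|\sigma_j\le c|j|^{-\beta}\qquad(j\ne0).
\end{equation}
Indices with $\sigma_j=0$ are omitted from the sums below.

Fix $k$ with $b_k>0$. Given an analytic function $\vartheta(\lambda)=\sum_l\vartheta_l\lambda^l$ on the unit disc, estimate $y_k(nh)$ by $\sum_{l<n}\vartheta_l\,y((n-l)h)$. The error is $\sum_{l<n}\sum_jE_{j,l}\,\eta_j(n-l)$, where the $E_{j,l}$ are the Taylor coefficients of
\[
E_j(\lambda)=\frac{\delta_{jk}-\vartheta(\lambda)}{1-\zeta_j\lambda}.
\]
Let $\|\cdot\|_\varrho$ be the normalized $L^2$-norm on the circle $|\lambda|=\varrho$, and put $r_j(\lambda)=\sigma_j/|1-\zeta_j\lambda|$. Apply Parseval's identity to the $L^2(\Omega)$-valued analytic function $\sum_jE_j(\lambda)\eta_j(1)$, and then the triangle inequality in $L^2(\Omega)$. Since the conditional expectation is the best estimator, we get
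\begin{equation}\label{eq:H2}
|a_k|^2p_k(h)\le h\sup_{1/2\le\varrho<1}\Big\||1-\vartheta|\,r_k+|\vartheta|\sum_{j\ne k}r_j\Big\|_\varrho^2 .
\end{equation}

\emph{Step 2: the choice of $\vartheta$.} Let $\mu_j(\lambda)=(\sigma_j/(1-\zeta_j\lambda))^\nu$, with the principal branch. These functions take values in the sector $|\arg\mu|\le\nu\pi/2$. Hence
\[
\Big|\sum_j\mu_j\Big|\ge\cos(\nu\pi/2)\sum_jr_j^\nu ,
\]
and the series converge locally uniformly by \eqref{eq:sigma}. Put
\[
\chi=\frac{\mu_k}{\sum_j\mu_j},\qquad\vartheta=\chi^2(3-2\chi),\qquad
\bar r=\Big(\sum_{j\ne k}r_j^\nu\Big)^{1/\nu}\ge\sum_{j\ne k}r_j .
\]
Then $|\chi|\le c\min(1,r_k/\bar r)^\nu$ and $|1-\chi|\le c\min(1,\bar r/r_k)^\nu$. Since $1-\vartheta=(1-\chi)^2(1+2\chi)$ and $2\nu\ge1$, it follows that
\[
|\vartheta|\le c\min(1,r_k/\bar r),\qquad|1-\vartheta|\le c\min(1,\bar r/r_k).
\]
So the function inside the norm in \eqref{eq:H2} is at most
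\[
c\min(r_k,\bar r)\le c\Big(\sum_{j\ne k}\min(r_k,r_j)^\nu\Big)^{1/\nu}.
\]
By Minkowski's inequality in $L^{2/\nu}$,
\begin{equation}\label{eq:pairs}
|a_k|^2p_k(h)\le ch\sup_{1/2\le\varrho<1}\Big(\sum_{j\ne k}\|\min(r_k,r_j)\|_\varrho^\nu\Big)^{2/\nu}.
\end{equation}

At each $\lambda$, one of $|1-\zeta_j\lambda|$ and $|1-\zeta_k\lambda|$ is at least $|\zeta_j-\zeta_k|/2$. Furthermore, $|1-\varrho e^{it}|\ge|t|/c$ for $|t|\le\pi$ and $\frac12\le\varrho<1$, and $\int_{\mathbb R}\min(a/|t|,b)^2dt=4ab$ for $a,b>0$. Therefore
\[
\|\min(r_k,r_j)\|_\varrho^2\le\frac{c\,\sigma_k\sigma_j}{|\zeta_j-\zeta_k|}.
\]
Insert this in \eqref{eq:pairs} and use $\sigma_k/|a_k|^2\le c|\omega_k|b_k$. The result is
\begin{equation}\label{eq:pk}
p_k(h)\le c\,b_k\bigg(\sum_{j\ne k}\Big(\frac{|\omega_k|h\,\sigma_j}{|\zeta_j-\zeta_k|}\Big)^{\nu/2}\bigg)^{2/\nu}.
\end{equation}

\emph{Step 3: the small denominators.} Let $\psi(t)=|1-e^{it}|^{-1}$ for $|t|>\pi$ and $\psi(t)=0$ otherwise. Then
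\[
\frac h{|\zeta_j-\zeta_k|}\le\frac\pi{2|\omega_j-\omega_k|}+h\,\psi\big((\omega_j-\omega_k)h\big).
\]
The first term contributes at most a constant to the sum in \eqref{eq:pk}. Indeed, $|\omega_k|\sigma_j/|\omega_j-\omega_k|$ equals $\sigma_0$ for $j=0$. For $j\ne0$ it is at most
\[
\sigma_j+\frac{|\omega_j|\sigma_j}{\gamma|j-k|}\le c\big(|j|^{-1-\beta}+|j-k|^{-1-\beta}\big),
\]
and $(1+\beta)\nu/2>1$. This proves the upper bound for $p_k(h)$ with
\[
Y_k(h)=\Big(\sum_{j\ne k}\big(\sigma_j\,\psi((\omega_j-\omega_k)h)\big)^{\nu/2}\Big)^{2/\nu}.
\]
As $\nu<1$, the averages of $\psi^\nu$ over the intervals $(0,L)$ are bounded uniformly in $L>0$. The triangle inequality in $L^2((0,\varepsilon),dh/\varepsilon)$ therefore bounds the norm of $Y_k^{\nu/2}$ by $c\sum_j\sigma_j^{\nu/2}<\infty$. This is \eqref{eq:Ymom}.

We have $p_k\le p_k(h)$ for every $h$. By \eqref{eq:Ymom}, there are arbitrarily small $h$ with $Y_k(h)\le c$. Hence $p_k\le cb_k$.

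\emph{Step 4: the lower bound.} In the supremum in \eqref{eq:var}, take $e=e_k$ and $f(t)=e^{i\omega_kt}B^*e_k/b_k$. Then $\|f\|^2=T$ and
\[
\ip{\Phi_tf,e_k}=b_kte^{i\omega_kt},\qquad|\ip{\Phi_tf,e_j}|\le2b_j/\gamma\quad(j\ne k).
\]
The mean of $te^{i\omega_kt}$ over a sampling interval in $[0,T]$ has modulus at most $Ts_k+h$. Since $\sum_jb_j<\infty$, we obtain $|\Pi\Gamma_Tf|\le c(1+b_ks_kT)$ pointwise. Thus
\[
\ip{P_h(T)e_k,e_k}\ge\frac{b_k^2\,T}{c\,(1+b_ks_kT)^2}.
\]
This settles the case $s_k=0$. If $s_k>0$, take for $T$ the least multiple of $h$ with $b_ks_kT\ge1$. Then $b_ks_kT\le1+b_k\le c$, and the right side is at least $b_k/(cs_k)$.
\end{proof}

\begin{thm}\label{thm:cons}
Assume {\rm(C1)--(C3)}. Then $\sup_T\tr P(T)<\infty$, and the following hold.
\begin{itemize}
\item[(i)] Let $\beta>3/2$. Then $\sup_nD(nh,h)<\infty$ for almost every $h\in(0,1]$. If $\alpha\le2$ and $\alpha<\beta-\frac12$, there are $M,\delta>0$ and a measurable set $\mathcal G\subset(0,1]$ such that $(0,\varepsilon)\setminus\mathcal G$ has measure at most $M\varepsilon^{1+\delta}$ for all $\varepsilon\le1$, and
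\[
\sup_nD(nh,h)\le Mh^\alpha,\qquad h\in\mathcal G .
\]
\item[(ii)] There is $K>0$ such that for every $h\in(0,1]$,
\[
\liminf_{n\to\infty}D(nh,h)\ge\frac hK\sum_{|\omega_k|h\ge K}|\omega_k|b_k .
\]
\item[(iii)] If $\omega_kh\in2\pi\mathbb Z$ and $b_k>0$ for some $k$, then $D(T,h)\ge b_k^2T/c-c$ for all $T=nh$.
\end{itemize}
\end{thm}

\begin{proof}
By Lemma~\ref{lma:modes}, $\tr P(T)\le c\sum_kb_k<\infty$.

(i) Split $\xi=\xi_1+\xi_2$, where $\xi_1$ contains the modes with $|\omega_k|h\le1$. By \eqref{eq:PW} and \eqref{eq:der}, $\|\Pi^\perp\Psi_\tau\xi\|\le H_\tau(h\|A\xi_1\|+\|\xi_2\|)$. So $h^2I+V$ is at most $c$ times the diagonal operator with entries $\min(1,\omega_k^2h^2)$. Theorem~\ref{thm:main}(a) gives
\begin{equation}\label{eq:Dsum}
\sup_nD(nh,h)\le c\sum_k\min(1,\omega_k^2h^2)\,p_k(h).
\end{equation}

We may assume $\alpha\ge1$. Choose $\alpha'$ with $\alpha<\alpha'<\min(3,\beta-\frac12)$. By H\"older's inequality,
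\[
\sum_k(|\omega_k|^{\alpha'}b_k)^\nu\le\Big(\sum_k|\omega_k|^{2\beta}b_k^2\Big)^{\nu/2}\Big(\sum_k|\omega_k|^{-\frac{2\nu(\beta-\alpha')}{2-\nu}}\Big)^{1-\nu/2},
\]
which is finite for $\nu$ close enough to $1$. Fix such a $\nu$ in Lemma~\ref{lma:modes}, and put $Y(h)=\sum_k|\omega_k|^{\alpha'}b_kY_k(h)$. Subadditivity of $t\mapsto t^\nu$ and \eqref{eq:Ymom} give $\int_0^\varepsilon Y^\nu dh\le c\varepsilon$. In particular, $Y$ is finite almost everywhere.

For $t\ge0$ we have $\min(1,t^2)\le t^\alpha$ and $t\min(1,t^2)\le t^{\alpha'}$. Also $\sum_k|\omega_k|^\alpha b_k<\infty$. Hence \eqref{eq:Dsum} and Lemma~\ref{lma:modes} yield
\[
\sup_nD(nh,h)\le ch^\alpha+ch^{\alpha'}Y(h).
\]
The required bound holds on $\mathcal G=\{h:Y(h)\le h^{\alpha-\alpha'}\}$. On $(0,\varepsilon)\setminus\mathcal G$ we have $Y>\varepsilon^{\alpha-\alpha'}$. By Markov's inequality this set has measure at most $c\varepsilon^{1+\nu(\alpha'-\alpha)}$.

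(ii) The diagonal entries of $P_h(T)-P(T)$ are nonnegative, so Fatou's lemma gives $\liminf_nD(nh,h)\ge\sum_k(p_k(h)-p_k)$. Since $s_k\le2/(|\omega_k|h)$, Lemma~\ref{lma:modes} shows that
\[
p_k(h)-p_k\ge b_k\Big(\frac{|\omega_k|h}{2c}-c\Big),
\]
where we may take $c\ge1$. The claim follows with $K=4c^2$.

(iii) Here $s_k=0$. Use $D(T,h)\ge\ip{P_h(T)e_k,e_k}-p_k$ and Lemma~\ref{lma:modes}.
\end{proof}

\begin{exm}\label{ex:string}
Consider a string that starts at rest, is driven by a random force with profile $b$, and is observed through its slope at one end:
\[
\begin{cases}
\partial_t^2\varphi(s,t)=\partial_s^2\varphi(s,t)+b(s)\,\dot u(t),\qquad s\in(0,\pi),\\
\varphi(0,t)=\varphi(\pi,t)=0,\\
dy(t)=\partial_s\varphi(0,t)\,dt+dw(t).
\end{cases}
\]
In the energy space $H_0^1\times L^2$, conditions (C1) and (C2) hold with
\[
\omega_k=k,\qquad e_k=\frac1{\sqrt\pi}\Big(\frac{\sin ks}{ik},\,\sin ks\Big),\qquad|Ce_k|=\frac1{\sqrt\pi}.
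\]
For $\beta>1$ take
\[
b(s)=\sum_{k\ge1}\frac{\sin ks}{k^{\beta+1/2}\log(k+1)},
\]
so that (C3) holds. The Kalman--Bucy error is bounded for all these $\beta$.

If $\beta\le3/2$, then $\sum_k|\omega_k|b_k=\infty$. By Theorem~\ref{thm:cons}(ii), $D(nh,h)\to\infty$ as $n\to\infty$ for every $h\le1$. Thus the hypothesis $\beta>3/2$ in part (i) is sharp. This also shows that exact observability and the standing assumptions do not give a bound in terms of $h$ alone.

If $\beta>3/2$, part (ii) gives
\[
\liminf_{n\to\infty}D(nh,h)\ge\frac{h^{\beta-1/2}}{c\log(2/h)}
\]
for every $h\le1$. So no exponent above $\beta-\frac12$ is possible in part (i). For $\beta>5/2$, part (i) gives the rate $h^2$.

Finally, part (iii) shows that for every $\beta$ the discrepancy grows at least linearly in $T$ whenever $h/\pi$ is rational. The exceptional periods in part (i) therefore cannot be dispensed with.
\end{exm}

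\section{Discussion}

For weakly observable systems, the explicit dependence on the horizon in \eqref{eq:aalto} can be removed and the factor $h$ replaced by $h^2$, provided the filter error is measured in the graph norm. For a random initial state this is proved after averaging over time. Whether the discrepancy is then small for all time depends on the high frequencies. For detectable systems it is, once $h$ is small. For the string it requires a sufficiently smooth noise profile and a nonresonant period.

When $P_0=0$, the error covariances increase with $T$. The bounds of Theorems~\ref{thm:det} and~\ref{thm:cons}(i) then pass to the limit and control the trace norm distance between the two steady-state covariances. This is the comparison proposed at the end of \cite{A2}.

Several cases are not covered. For a random initial state and a system that is not detectable, we have no horizon-independent bound at individual times, and Section~\ref{sec:cons} assumes a known initial state. The endpoint $\alpha=\beta-\frac12$ for $\frac32<\beta\le\frac52$ is not decided. We have not treated the initial states outside $\dom(A)$ that \cite{A2} admits for analytic semigroups. As in \cite{A1,A2}, the sampled filter is assumed to be computed exactly.

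\end{document}
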